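# Exact Penalties and Sharp Error Bounds for DC Formulations of Matrix Completion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difference of the nuclear norm and the Ky Fan $K$ norm is a DC (Difference of two Convex functions) penalty for the rank constraint. This paper asks how much of its exactness survives when the observed entries of an $n\times n$ matrix are kept as constraints. First we show that the penalty is exact for all data if and only if the missing entries form a submatrix. Next we prove that, for every pattern, it is exact for almost all data of rank $K$. Overestimating the rank by one, however, can make the error bound exponent exponential in $n$ for almost all data. Our main result is that the worst-case exponent over affine constraints is $2^{\Theta(K(n-K))}$. For $2\le K\le n/2$ this order is attained by completion problems with a unique solution. For completion with $K=1$ and $K=n-1$, the worst-case exponents are exactly $2$ and $n$.

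## 1 Introduction

Low-rank matrices satisfying linear equations are sought in collaborative filtering, system identification and image recovery. The basic example is matrix completion [3], where the equations fix some of the entries. With an affine set $S$ and an objective $f$, such problems take the form

$$\underset{W\in S}{\text{minimize}}\quad f(W)\qquad\text{subject to}\quad \operatorname{rank}(W)\le K. \tag{1}$$

Gotoh, Takeda and Tono [8] express the rank constraint as the vanishing of

$$T_K(W):=\|W\|_*-\|W\|_{(K)}=\sum_{i>K}\sigma_i(W),$$

and apply the DC algorithm to

$$\underset{W\in S}{\text{minimize}}\quad f(W)+\rho\,T_K(W). \tag{2}$$

The same function appears in [7, 10]. The exact penalty theorem for matrices in [8] places the observations in a least squares objective, so that $S$ is the whole space. Their formulation also allows the observations to be placed in $S$. Is (2) then still exact, and if not, how far from exact can it be?

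The answer is governed by the smallest $\ell$ for which the distance to the feasible set is $O(T_K^{1/\ell})$. Exactness corresponds to $\ell=1$. For $\ell>1$, solutions of (2) approach the feasible set at the rate $O(\rho^{-1/(\ell-1)})$.

Existing results give sufficient conditions and upper bounds. Bi and Pan [1] prove $\ell=1$ for three special convex sets, and Qian, Pan and Liu [14] give criteria in terms of normal cones. For an affine set, the general criterion of [14] is transversality, which must fail when there are more than $K(2n-K)$ independent equations. Effective Łojasiewicz inequalities [5] give $\ell\le 2^{O(n^2)}$ when all entries are treated as variables; see [4] for an explicit exponent for rank-constrained affine sets.

In the other direction, polynomial systems can be encoded in completion problems of rank three [15], so repeated squaring gives exponents $2^{\Omega(n)}$. This is also the worst case for semidefinite feasibility, where the exponent is at most $2^{n-1}$ [17]; see [18] for positive semidefinite completion. We are not aware of a larger lower bound for rank constraints.

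We close this gap for affine constraints at every rank, and for completion at every rank up to $n/2$. Our contributions are the following.

- We characterize the patterns for which the penalty is exact for all data. For every pattern, we prove exactness for almost all data of rank $K$.
- We show that almost all data of rank $K-1$ can have exponent $2^{\Omega(n-K)}$.
- We prove that the worst-case exponent is $2^{\Theta(K(n-K))}$, and that completion problems attain it for $2\le K\le n/2$. At $K=n/2$ it is $2^{\Theta(n^2)}$, far beyond the semidefinite bound.

Section 2 relates penalties to error bounds. Section 3 treats exactness, and Section 4 determines the worst-case exponent. Section 5 covers the extreme ranks and the factorized formulation. The longer proofs are in the appendix.

**Notation.** $\sigma_i(W)$ is the $i$-th largest singular value of $W$, and $\|W\|_{(K)}$ is the sum of the $K$ largest. The nuclear norm is $\|W\|_*$. Unmarked norms and distances are Euclidean (Frobenius). $I$, $O$ and $J$ are the identity, zero and all-ones matrices. Recall that $T_K(W)$ is the nuclear norm distance from $W$ to the matrices of rank at most $K$, and that it is attained at a truncated singular value decomposition $W_K$. The letters $c,C$ denote positive constants, which may depend on the instance unless they are called absolute.

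## 2 DC Penalties and Error Bounds

**Assumption 1.** *$S\subset\mathbb R^{n\times n}$ is affine, $1\le K\le n-1$, and $\Gamma:=\{W\in S:\operatorname{rank}(W)\le K\}$ is nonempty.*

**Example 1** (Matrix completion). For a pattern $\Omega$ of observed positions and a matrix $M$, the *completion set* is
$$S(\Omega,M):=\{W: W_{ij}=M_{ij}\text{ for }(i,j)\in\Omega\}.$$

**Definition 1.** *A number $\ell\ge1$ is admissible if, for every bounded $B\subset S$, there is $C$ such that*
$$\operatorname{dist}(W,\Gamma)\le C\,T_K(W)^{1/\ell}\qquad(W\in B). \tag{3}$$
*The exponent $\ell_K(S)$ is the infimum of the admissible numbers. The penalty is exact on $S$ if, for every locally Lipschitz $f$ with bounded sublevel sets, (1) and (2) have the same optimal solutions for all large $\rho$.*

By compactness, it suffices to check (3) where $T_K$ is small, or near each point of $\Gamma$. The other representations in [8], namely $\|W\|_{(h)}-\|W\|_{(K)}$ with $h>K$, lie between $T_K/n$ and $T_K$. Our results therefore apply to them too.

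The first lemma is standard (cf. [1, 14]).

**Lemma 1.** *The penalty is exact on $S$ if and only if $1$ is admissible. If $\ell>1$ is admissible and $f$ is as in Definition 1, then optimal solutions $W_\rho$ of (2) satisfy $\operatorname{dist}(W_\rho,\Gamma)=O(\rho^{-1/(\ell-1)})$.*

*Proof.* All $W_\rho$ lie in one sublevel set of $f$. Comparing $W_\rho$ with a nearest point of $\Gamma$ gives $\rho T_K(W_\rho)\le C\operatorname{dist}(W_\rho,\Gamma)$. Together with (3), this proves the rate. For $\ell=1$ it proves that $W_\rho\in\Gamma$ for large $\rho$, which gives exactness.

Conversely, let $B$ be a closed ball meeting $\Gamma$, and take $f=2\operatorname{dist}(\cdot,B)-\operatorname{dist}(\cdot,\Gamma)$. The optimal value of (1) is zero. Exactness gives $\operatorname{dist}(W,\Gamma)\le\rho T_K(W)$ on $B\cap S$. □

**Remark 1.** The cardinality penalty of [8] is exact on every polyhedron that contains a feasible point. This follows by applying Hoffman's bound [9] to each support. The failures below thus have no counterpart for sparse vectors.

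Our lower bounds all come from curves of the following kind.

**Definition 2.** *A witness of order $\ell\ge2$ is an analytic curve $\hat W(t)$, defined near $t=0$, such that*
$$\operatorname{rank}\hat W(t)\le K,\qquad \operatorname{dist}(\hat W(t),S)=O(|t|^\ell),\qquad \operatorname{dist}(\hat W(t),\Gamma)\ge c|t|.$$

**Lemma 2.** *If there is a witness of order $\ell$, then no bound (3) with a smaller exponent holds near $\hat W(0)$. If in addition $\Gamma$ is a single point, then for some objective $f(W)=\frac12\|W-W_0\|^2$ and all large $\rho$, every optimal solution of (2) satisfies*
$$\operatorname{dist}(W_\rho,\Gamma)\ge c\,\rho^{-1/(\ell-1)}.$$

*Proof.* Let $W(t)$ be the projection of $\hat W(t)$ onto $S$. Then $T_K(W(t))=O(|t|^\ell)$ and $\operatorname{dist}(W(t),\Gamma)\ge c|t|$, which proves the first claim.

Write $W(t)=\bar W+tD+O(t^2)$, where $D\ne O$, and put $W_0=\bar W+D$. For small $t>0$,
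$$f(W(t))+\rho T_K(W(t))\le f(\bar W)-\tfrac12t\|D\|^2+C\rho t^\ell .$$
Taking $t$ to be a small multiple of $\rho^{-1/(\ell-1)}$ gives $f(W_\rho)\le f(\bar W)-c\rho^{-1/(\ell-1)}$. By convexity, $f(W_\rho)\ge f(\bar W)-\|D\|\,\|W_\rho-\bar W\|$, and the second claim follows. □

We can *pad* an instance by appending fixed zero rows and columns. We can also take a direct sum with a fixed identity matrix of size $a$ and replace $K$ by $K+a$. Both operations preserve completion sets, witnesses, and uniqueness of the point of $\Gamma$.

## 3 Exact Penalties for Matrix Completion Problems

Few patterns give exactness for all data.

**Theorem 1.** *Fix $\Omega$ and $K$. The following two conditions are equivalent:*

1. *the penalty is exact on $S(\Omega,M)$ for every $M$ of rank at most $K$;*
2. *the unobserved positions form a (possibly empty) submatrix.*

*If they fail, then $\ell_K(S(\Omega,M))\ge2$ for some $M$ of rank $K$.*

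Appendix A.1 contains the proof.

The offending data are exceptional when $K$ is the true rank. We say that a property holds for *almost every* matrix of rank $r$ if it holds for $UV^\top$ whenever $(U,V)\in(\mathbb R^{n\times r})^2$ lies outside a proper algebraic subset.

**Theorem 2.** *Let $\mathcal A$ be any linear map on $\mathbb R^{n\times n}$. For almost every $M$ of rank $K$, the penalty is exact on $S=\{W:\mathcal A(W)=\mathcal A(M)\}$.*

The proof is in Appendix A.2. It uses a Sard argument, as do the generic results in [6, 11]. Here the system may be overdetermined, so $S$ need not be transversal to the rank constraint. The conclusion also covers feasible points of rank below $K$.

In practice the true rank is unknown, and the updating rule in [8] may start from a larger $K$. Theorem 2 does not survive even the smallest overestimate.

**Theorem 3.** *Let $r\ge1$, $n\ge r+6$ and $K=r+1$. There is a pattern $\Omega$ such that, for almost every $M$ of rank $r$,*
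$$\ell_K(S(\Omega,M))\ge2^{\lfloor (n-r-3)/3\rfloor}.$$
*Moreover, no smaller exponent is valid in any neighborhood of $M$.*

Appendix A.3 proves this by viewing rank-two completions of $J$ as configurations of points and lines.

## 4 Worst-case Exponents

**Theorem 4.** *There are absolute constants $c>0$ and $n_0$ with the following properties.*

1. *For every affine $S$ satisfying Assumption 1, the number $9^{6K(n-K)}$ is admissible.*
2. *For $n\ge n_0$ and $1\le K\le n-1$, there is an affine $S$ for which $\Gamma$ is a single point and there is a witness of order at least $2^{cK(n-K)}$.*
3. *For $n\ge n_0$ and $2\le K\le n/2$, the set in statement 2 can be chosen to be a completion set.*

Lemmas 1 and 2 turn this into a statement about the penalty parameter.

**Corollary 1.** *For completion problems with $2\le K\le n/2$, the worst-case rate at which optimal solutions of (2) approach $\Gamma$ is $\rho^{-\theta}$ with $\theta=2^{-\Theta(Kn)}$. This remains true when the completion is unique and $f$ is a squared distance.*

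The corollary concerns global solutions of (2), so it does not depend on the algorithm used.

Statement 1 is proved in Appendix A.4. The rest of this section proves statement 3, and Appendix A.5 supplies the remaining cases of statement 2.

The classical source of large exponents is the chain $x_{k+1}=x_k^2$ (see, e.g., [12, 17]). Encodings that spend a row on each multiplication allow only $O(n)$ steps, whereas we need order $Kn$. We first place order $w^2$ steps inside one product of $w\times w$ matrices. We then move their outputs to the next inputs with a bounded number of matrix operations.

### 4.1 Repeated Squaring inside a Matrix Product

Let $s,L\ge1$, $w\ge3s-2$ and $N=Ls^2$. Number rows and columns from $0$. Write each index $0\le k<N$ as
$$k=ps^2+bs+i,\qquad 0\le p<L,\quad 0\le b,i<s.$$
For $x\in\mathbb R^N$, define $w\times w$ matrices $A_p$ and $B_p$ by
$$(A_p)_{i,\,i+b}=x_k,\qquad (B_p)_{i+b,\,i+2b}=x_k,$$
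with all other entries zero. Put $Q_k(x):=(A_pB_p)_{i,\,i+2b}$, and consider the system
$$x_{k+1}=Q_k(x)\quad(0\le k<N),\qquad x_N:=0. \tag{4}$$

Selecting index triples on a plane is the idea behind Strassen's degeneration of matrix multiplication to independent products [16]. That degeneration removes the unwanted terms by taking a limit. Here they remain, and the ordering of the variables makes them harmless.

**Lemma 3.** *The only solution of (4) is $x=0$. There is an analytic curve $x(t)$, with $x(0)=0$ and $x_0(t)=t$, that satisfies all equations but the last. Its error in the last equation is $O(|t|^{2^N})$.*

*Proof.* Each term of $Q_k$ is the product of an entry on the $b_1$-th superdiagonal of $A_p$ and an entry on the $b_2$-th superdiagonal of $B_p$, where $b_1+b_2=2b$. The term with $b_1=b_2=b$ is $x_k^2$. In every other term, $b_1>b$ or $b_2>b$. Hence
$$Q_k(x)=x_k^2+\bigl(\text{at most $s$ terms }x_jx_{j'}\text{ with }j'>k\bigr). \tag{5}$$
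If $x_k$ were the last nonzero coordinate of a solution, then (4) and (5) would give $0=x_k^2$. So $x=0$.

Now set $x_0=t$ and omit the last equation. The Jacobian with respect to $x_1,\dots,x_{N-1}$ is the identity at the origin. The implicit function theorem gives an analytic solution $x(t)=O(|t|)$.

Let $m_k=\max_{j\ge k}|x_j(t)|$. By (5), $m_{k+1}\le m_k^2+s\,m_0m_{k+1}$. For small $t$ this gives $m_{k+1}\le2m_k^2$, so $m_k=O(|t|^{2^k})$. The error in the last equation is $x_{N-1}^2=O(|t|^{2^N})$. □

### 4.2 Shifting Rows with a Bounded Number of Operations

A general affine constraint can identify any two entries, but a completion constraint cannot. We work with the following operations, which Section 4.3 realizes by completion.

**Definition 3.** *A matrix program of width $w$ and length $g$ has at most $g$ unknown $w\times w$ matrices, at most $g$ equations $Z=XY+Z'$ among them, and prescribed values for an arbitrary set of their entries.*

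A program *computes* a map if its input matrices determine all other unknowns uniquely and polynomially, and one of these is the value of the map. A constant matrix is an unknown with every entry prescribed. Thus sums, differences and products are computed in bounded length.

The entrywise product $X\circ\Sigma$ with a fixed matrix $\Sigma$ of signs $\pm1$ is also computed in bounded length. Impose $X=X_++X_-$, prescribe $X_\pm$ to vanish wherever $\Sigma=\mp1$, and output $X_+-X_-$.

We need to shift different rows by different amounts. Treating the binary digits of the shifts one at a time would take order $\log w$ operations, and would lose a factor $\log K$ in the exponent of Theorem 4. The next lemma avoids this loss.

**Lemma 4.** *Let $q\ge4$ be a power of two, let $w=q+1$, and let $a_0,\dots,a_{w-1}$ be integers. Consider the map that cyclically shifts the first $q-1$ entries of each row $i$ by $a_i$ places. It is computed by a program whose length is bounded by an absolute constant. The same holds for columns.*

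*Proof.* Let $\zeta$ generate the multiplicative group of the field $\mathbb F_q$. Label the columns by the points
$$1,\zeta,\dots,\zeta^{q-2},0,\infty$$
of the projective line over $\mathbb F_q$. The required permutation of row $i$ is $z\mapsto\zeta^{a_i}z$.

Every element of $\mathbb F_q$ is a square, so $\zeta^{a_i}=\lambda^2$ for some $\lambda$. The permutation is then the fractional linear map of
$$\begin{pmatrix}\lambda&0\\0&\lambda^{-1}\end{pmatrix}
=\begin{pmatrix}1&-\lambda\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\lambda^{-1}-1&1\end{pmatrix}
\begin{pmatrix}1&1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\lambda-1&1\end{pmatrix}.$$
It therefore suffices to perform four rounds. In each round, every row is permuted by its own element of one fixed unitriangular group.

Each unitriangular group is isomorphic to $(\mathbb F_q,+)$. Its real permutation matrices are thus commuting symmetric involutions. A single real orthogonal matrix $H$ diagonalizes all of them, with eigenvalues $\pm1$. Consequently a round has the form
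$$X\longmapsto\bigl((XH)\circ\Sigma\bigr)H^\top,$$
where row $i$ of $\Sigma$ lists the eigenvalues of the permutation applied to row $i$. This map is computed in bounded length. For columns, multiply on the left instead. □

### 4.3 Application to Matrix Completion

The next lemma is a von Staudt construction over a matrix ring (cf. [13, 15]). What matters for us is that the rank does not grow with the length of the program.

**Lemma 5.** *For a program of width $w$ and length $g$, there are a square completion set of size at most $34gw$, with $K=3w$, and a polynomial map $\Phi$ with the following properties.*

1. *$\Phi$ sends each assignment satisfying the equations to a matrix of rank $3w$, which contains all entries of the unknowns among its entries.*
2. *The errors of this matrix at observed positions are just the errors of the assignment at prescribed entries.*
3. *$\Gamma$ is the image under $\Phi$ of the solutions of the program.*

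*Proof.* Divide the matrix into $w\times w$ blocks, and observe its leading $3w\times3w$ submatrix to be $I$. A completion of rank at most $3w$ is then the product of its first $3w$ columns and its first $3w$ rows.

Each further block row is thus described by a triple $u=(u_1,u_2,u_3)$ of blocks, and each further block column by a triple $v$. They meet in the block $uv:=\sum_\alpha u_\alpha v_\alpha$. By observing entries, we may prescribe any entries of the triples and impose any equation $uv=O$. Write $e_\alpha$ for the triple with $I$ in position $\alpha$ and $O$ elsewhere, and write $*$ for an unobserved block.

*Copies.* For each unknown $X$ and each ordered pair $\alpha\ne\beta$, introduce a row $e_\alpha+*e_\beta$ and a column $e_\beta-*e_\alpha$, with product $O$. Their two unobserved blocks must agree. Call the common value $X^{\alpha\beta}$. Do the same for the constants $O$ and $I$, with all six copies prescribed.

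*Equations.* For a permutation $(\alpha,\beta,\gamma)$ of $(1,2,3)$, introduce
$$u=e_\alpha+*e_\beta+*e_\gamma,\qquad v=e_\gamma-*e_\beta-*e_\alpha .$$
Require $u$ to have product $O$ with the columns of $X^{\alpha\beta}$ and $Z^{\alpha\gamma}$. Require the rows of $Y^{\beta\gamma}$ and $Z'^{\alpha\gamma}$ to have product $O$ with $v$. These conditions say exactly that
$$u=e_\alpha+X^{\alpha\beta}e_\beta+Z^{\alpha\gamma}e_\gamma,\qquad v=e_\gamma-Y^{\beta\gamma}e_\beta-Z'^{\alpha\gamma}e_\alpha .$$
The further condition $uv=O$ is therefore
$$Z^{\alpha\gamma}=X^{\alpha\beta}Y^{\beta\gamma}+Z'^{\alpha\gamma}. \tag{6}$$

For each unknown $X$ and all six permutations, use (6) to impose $X=XI+O$ and $X=IX+O$. This identifies the six copies of $X$. Use (6) once more for each equation of the program. Finally, observe the prescribed entries of each $X$ in the row of $X^{12}$.

The assignment now determines all triples, and this defines $\Phi$ with the three stated properties. The number of block rows, and of block columns, is at most $3+6(g+2)+13g\le34g$. □

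*Proof of statement 3 of Theorem 4.* Take $w=q+1$ as in Lemma 4, and put $s=q/4$. We write (4) as a program.

Let $X_p$ have $x_k$ in position $(i,b)$, where $k=ps^2+bs+i$, and prescribed zeros elsewhere. Put $X_L=O$. Since $3s-3\le q-2$, none of the entries we use wraps around in the following shifts.

- Shifting each row $i$ of $X_p$ by $i$ gives $A_p$.
- Shifting each column $b$ of $X_p$ by $b$, and then each row $j$ by $j$, gives $B_p$.
- Shifting each row $i$ of $A_pB_p$ by $-i$ puts $Q_k$ in position $(i,2b)$. Multiplication on both sides by constant matrices moves it to $(i,b)$ and deletes all other entries.
- The matrix with $x_{k+1}$ in position $(i,b)$ has the form $E_1X_pF_1+E_2X_pF_2+E_3X_{p+1}F_3$ with constant $E_j,F_j$. The three terms move $(i+1,b)$ to $(i,b)$, move $(0,b+1)$ to $(s-1,b)$, and move $(0,0)$ to $(s-1,s-1)$.

Prescribe the difference of the last two matrices to be zero. By Lemma 4, the resulting program has length $O(L)$ and is equivalent to (4).

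Lemma 5 gives a completion set of size at most $c_1Lw$ with rank bound $3w$, where $c_1\ge3$ is absolute. By Lemma 3, $\Gamma$ is a single point. The curve $x(t)$ gives a witness of order $2^{Ls^2}$, because one entry of the resulting matrix equals $t$.

Suppose that $K\ge5c_1$. Choose the largest such $w$ with $w\le K/c_1$, and put $L=\lfloor n/(2c_1w)\rfloor$. Then $w\ge K/(2c_1)$, $L\ge1$ and $s\ge w/5$, so
$$Ls^2\ge\frac{n}{4c_1w}\cdot\frac{w^2}{25}\ge\frac{Kn}{200c_1^2}.$$
The instance has size at most $n/2$. Pad it with an identity of size $K-3w$, and then with zeros.

If $2\le K<5c_1$, pad the rank-two instance of Lemma 6 in Appendix A.3, with $L=\lfloor(n-K-2)/3\rfloor$. For large $n$ we have $L\ge n/4\ge Kn/(20c_1)$. □

## 5 Extensions

### 5.1 The Extreme Ranks

At $K=1$ and $K=n-1$, Theorem 4 gives exponents $2^{\Theta(n)}$ for affine sets. Completion sets behave much better.

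**Theorem 5.** *Over all completion sets, the largest value of $\ell_1$ is $2$, and the largest value of $\ell_{n-1}$ is $n$.*

*Proof.* Let $K=1$. Theorem 1 gives the lower bound. For the upper bound, let $W$ lie in a bounded subset of $S$, with $\varepsilon=T_1(W)$ small. Write $W_1=uv^\top$ with $\|u\|=\|v\|$. Then $|u_iv_j-M_{ij}|\le\varepsilon$ on $\Omega$.

Consider the bipartite graph of the nonzero observed entries. The coordinates of $u$ and $v$ at its nonisolated vertices are bounded away from zero. In each component, fix one coordinate and solve the equations along a spanning tree. This changes the coordinates by $O(\varepsilon)$. The other equations of the component then hold too, because a rank-one completion exists and the tree determines it up to scaling.

Now set to zero every remaining coordinate of modulus at most $\sqrt\varepsilon$. Every observed zero involves such a coordinate. We obtain a point of $\Gamma$ within $O(\sqrt\varepsilon)$ of $W$.

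Next let $K=n-1$. The determinant is a polynomial $p(x)$ that is affine in each unobserved entry. If $p\equiv0$, then $\Gamma=S$. Otherwise $p$ is nonconstant. Choose a monomial of its top degree $\delta\le n$, with coefficient $a\ne0$. Let $\xi$ have independent uniform signs in the variables of this monomial, and zeros elsewhere. For $h>0$,
$$\mathbb E\,p(x+h\xi)=p(x),\qquad \mathbb E\Bigl[p(x+h\xi)\prod_{\xi_j\ne0}\xi_j\Bigr]=ah^\delta .$$
If $p$ has no zero on the cube with vertices $x+h\xi$, then it has constant sign there, so $|a|h^\delta\le|p(x)|$. Hence $\operatorname{dist}(W,\Gamma)\le C|\det W|^{1/\delta}$. On bounded sets $|\det W|\le CT_{n-1}(W)$, so $n$ is admissible.

For the lower bound, leave the diagonal unobserved, and observe ones on the superdiagonal and zeros elsewhere. The matrix with diagonal $(t,\dots,t)$ is at distance $|t|$ from $\Gamma$. Adding $\pm t^n$ in the lower left corner makes it singular, which gives a witness of order $n$. □

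### 5.2 Factorized Formulations

The same exponents govern the factorized loss
$$G(U,V)=\sum_{(i,j)\in\Omega}\bigl((UV^\top)_{ij}-M_{ij}\bigr)^2,\qquad U,V\in\mathbb R^{n\times K}.$$
The witnesses in statement 3 of Theorem 4 have constant rank $K$, so they factor analytically. Along the factors of a witness of order $\ell$, we have $G=O(|t|^{2\ell})$, while the distance to the zero set of $G$ is at least $c|t|$. Appendix A.4 gives the corresponding upper bound. Thus, for $2\le K\le n/2$, the worst-case order of growth of $G$ away from its zero set is also $2^{\Theta(Kn)}$.

## 6 Conclusion

When the observations are kept as constraints, the DC penalty is exact for almost all data of the correct rank. It is exact for all data only when a single submatrix is missing. Its worst-case error bound exponent over affine sets is $2^{\Theta(K(n-K))}$, and completion problems attain this order for $2\le K\le n/2$.

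Padding with an identity extends the completion result to $K\le(1-\epsilon)n$, with constants depending on $\epsilon$. We have not determined the order for completion when $2\le n-K=o(n)$, nor the best absolute constants in Theorem 4.

## A Proofs of Propositions

### A.1 Proof of Theorem 1

Suppose that the unobserved entries form a block $X$. We use the classical reduction for one missing block (cf. [19]). Perform constant row and column operations, never adding a row or column that meets $X$ to one that does not. These change $X$ by an invertible affine map. They bring $W$ to the direct sum of an identity matrix, a zero matrix, and
$$\begin{pmatrix}O&I&O\\ I&X_{11}&X_{12}\\ O&X_{21}&X_{22}\end{pmatrix},$$
where some blocks may be empty.

The two identity blocks eliminate $X_{11}$, $X_{12}$ and $X_{21}$ without changing $X_{22}$. On a bounded subset of $S$ we therefore have
$$PWQ=\operatorname{diag}(\beta I_r,X_{22},O),$$
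with $P,Q$ invertible and bounded, and with a constant $\beta>0$ that bounds $\|X_{22}\|$. Since $\Gamma\ne\emptyset$, we have $r\le K$. It follows that
$$T_{K-r}(X_{22})=T_K(PWQ)\le CT_K(W).$$
Replacing $X_{22}$ by its truncation to rank $K-r$ gives a point of $\Gamma$ within $CT_K(W)$ of $W$. Lemma 1 gives exactness.

Now suppose that the unobserved positions do not form a submatrix. After permuting rows and columns, $(1,2)$ and $(2,1)$ are unobserved while $(1,1)$ is observed. Let $M=\operatorname{diag}(0,I_K,O)$. With $E_{ij}$ denoting the matrix units, put
$$\hat W(t)=M+t(E_{12}+E_{21})+t^2E_{11}.$$
This matrix has rank $K$ and is at distance $t^2$ from $S$.

If $W'\in\Gamma$ is near $M$, its leading submatrix of size $K+1$ has the form $\left(\begin{smallmatrix}0&y^\top\\ z&D\end{smallmatrix}\right)$ and is singular. Hence $y^\top D^{-1}z=0$. If $\|W'-\hat W(t)\|\le c|t|$ with $c$ small and $t\ne0$, however, then $y^\top D^{-1}z\ge t^2/2>0$. So $\hat W(t)$ is a witness of order $2$. □

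### A.2 Proof of Theorem 2

We use standard facts on semialgebraic dimension [2]. Let $Y$ be the image under $\mathcal A$ of the matrices of rank at most $K$, and let $\delta=\dim Y$. For a matrix $X$, the space $\mathcal T_X=\{PX+XQ:P,Q\in\mathbb R^{n\times n}\}$ is the tangent space to the manifold of matrices of the same rank as $X$.

Outside a semialgebraic subset of dimension less than $\delta$, the set $Y$ is locally a smooth manifold of dimension $\delta$. The set
$$\{\mathcal A(X):\operatorname{rank}(X)\le K,\ \dim\mathcal A(\mathcal T_X)<\delta\}$$
also has dimension less than $\delta$. To see this, stratify the matrices $X$ in question into manifolds of constant rank. On each of them the differential of $\mathcal A$ has rank less than $\delta$.

Both exceptional sets lie in an algebraic set $Y_0$ of dimension less than $\delta$. Since $Y\not\subset Y_0$, the condition $\mathcal A(UV^\top)\in Y_0$ defines a proper algebraic subset. We may therefore assume that $y:=\mathcal A(M)\notin Y_0$.

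Let $\Pi$ be the orthogonal projection onto the tangent space of $Y$ at $y$. It is injective on a neighborhood of $y$ in $Y$. Fix any $\bar W\in\Gamma$, and define
$$F(X,P,Q)=\Pi\bigl(\mathcal A((I+P)X(I+Q))-y\bigr).$$
The space $\mathcal A(\mathcal T_{\bar W})$ lies in the tangent space of $Y$ at $y$ and has dimension at least $\delta$, so the two are equal. Hence the derivative of $F$ with respect to $(P,Q)$ is surjective at $(\bar W,O,O)$. By the implicit function theorem, every $X$ near $\bar W$ admits $(P,Q)$ with
$$F(X,P,Q)=0,\qquad\|(P,Q)\|\le C\|F(X,O,O)\|.$$

For $W\in S$ near $\bar W$, take $X=W_K$. Then $\|F(X,O,O)\|\le CT_K(W)$. The matrix $X'=(I+P)X(I+Q)$ has rank at most $K$ and lies within $CT_K(W)$ of $W$. Its image $\mathcal A(X')$ lies in $Y$ near $y$ and has the same projection as $y$. Thus $\mathcal A(X')=y$ and $X'\in\Gamma$. This proves (3) with $\ell=1$ near every point of $\Gamma$. □

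### A.3 Proof of Theorem 3

**Lemma 6.** *Let $L\ge1$ and $K=2$. There is a $(3L+4)\times(3L+3)$ pattern $\Omega$ such that $S(\Omega,J)$ has witnesses of order $2^L$ with $\hat W(0)$ arbitrarily close to $J$. After some further entries of $\hat W(0)$ are observed, $\Gamma$ is a single point and the curve is still a witness.*

*Proof.* Put $x_k=t^{2^k}$, and work in the real projective plane with affine coordinates $(x,y)$. The *frame* consists of $P_0=(0,0)$, $P_1=(1,1)$, and the points at infinity $P_x,P_y$ of the two axes. For $0\le k<L$, add the points
$$A_k=(x_k,x_k),\qquad B_k=(1,x_k),\qquad C_k=(x_k,x_{k+1}).$$
Take the following lines and incidences, omitting points that are undefined.

| Line | Equation | Points |
|---|---|---|
| $d$ | $y=x$ | $P_0,P_1$, all $A_k$ |
| $e$ | $x=1$ | $P_1,P_y$, all $B_k$ |
| $h_k$, $0\le k\le L$ | $y=x_k$ | $P_x,A_k,B_k,C_{k-1}$ |
| $g_k$, $0\le k<L$ | $x=x_k$ | $P_y,A_k,C_k$ |
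| $s_k$, $0\le k<L$ | $y=x_kx$ | $P_0,B_k,C_k$ |

Index rows by points and columns by lines. Let $\Omega$ consist of the listed incidences together with $(P_0,h_L)$.

*Rigidity.* We claim that every realization of $\Omega$ whose frame is in general position is projectively equivalent to the configuration with $t=0$. Normalize the frame, which determines $d$ and $e$.

If $A_0=(t,t)$ is finite, then $h_0,g_0,B_0,s_0,C_0,h_1,A_1,\dots$ are successively joins of distinct points or intersections of distinct lines. They are therefore as listed above, and $P_0\in h_L$ forces $t=0$.

If $A_0$ is at infinity, then $h_0$ and $g_0$ are the line at infinity and $B_0=C_0=P_y$. Hence $h_1$ is the line at infinity and $A_1=A_0$. Repeating this makes $h_L$ the line at infinity, which contradicts $P_0\in h_L$.

*The witness.* Let $p_i(t)$ and $l_j(t)$ be the polynomial homogeneous coordinates of the points and lines. Choose $p_*,l_*\in\mathbb R^3$ such that $\eta:=p_*^\top l_*$ and all $p_i(0)^\top l_*$ and $p_*^\top l_j(0)$ are nonzero. Define
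$$\hat W_{ij}(t)=1-\eta\,\frac{p_i(t)^\top l_j(t)}{(p_i(t)^\top l_*)(p_*^\top l_j(t))}.$$
This matrix has rank at most $2$, because it factors through the rank-two matrix $l_*p_*^\top-\eta I$. It equals $1$ on $\Omega$, except for an error $O(|t|^{2^L})$ at $(P_0,h_L)$. As $p_*$ approaches a point of the line $l_*$ that lies on no $l_j(0)$, we have $\hat W(0)\to J$.

Any $W\in\Gamma$ can be written as $W_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^2$. The points $u_i$ and the lines $\{z:z^\top v_j=1\}$ realize $\Omega$. The frame is in general position whenever every three of its four rows in $J-W$ are linearly independent. This holds at $\hat W(0)$, and hence nearby.

By rigidity, every $W\in\Gamma$ near $\hat W(0)$ has entry $1$ at $(P_0,h_0)$. The corresponding entry of $\hat W(t)$ is $1+at+O(t^2)$ with $a\ne0$. So $\hat W(t)$ is a witness.

*Uniqueness.* Observe also the four frame rows in the columns $d$ and $e$. This block does not depend on $t$. It has rank $2$, because the frame spans $\mathbb R^2$, and $v_d,v_e$ are distinct vectors whose inner products with $u_{P_1}$ both equal $1$.

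After a change of basis, every completion therefore has the same $v_d$, $v_e$ and frame as $\hat W(0)$. A projective map fixing the frame is the identity. By rigidity, the completion equals $\hat W(0)$. □

We now prove Theorem 3. For almost every $M$ of rank $r$, the leading block of size $r-1$ is invertible, and its Schur complement has rank one and no zero entry. Observe the first $r-1$ rows and columns completely. Constant row and column operations then bring $W$ to $\operatorname{diag}(I_{r-1},Z)$, where $Z$ is the Schur complement with its rows and columns scaled so that $M$ corresponds to $Z=J$. Observing another entry of $M$ amounts to setting the corresponding entry of $Z$ equal to $1$.

Apply the first part of Lemma 6 to $Z$, with $L=\lfloor(n-r-3)/3\rfloor$. Leave any spare rows and columns of $Z$ unobserved, and fill them in the witness by repeating existing ones. Lemma 2 completes the proof. □

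### A.4 Proof of Statement 1 of Theorem 4

D'Acunto and Kurdyka [5] prove the following. If $F$ is a real polynomial of degree $m\ge2$ in $\nu$ variables, then
$$\|\nabla F\|\ge c\,|F|^{1-1/R} \tag{7}$$
near each zero of $F$, with $R=m(3m-3)^{\nu-1}$. For degree at most $4$ we may take $R=4\cdot9^{\nu-1}$. By compactness, (7) holds on any compact set wherever $|F|$ is small enough.

We recall Łojasiewicz's consequence of (7). Suppose that $F\ge0$ satisfies (7), where $F$ is small, on the unit neighborhood of a bounded set. Along $\dot z=-\nabla F(z)$ we have $-\frac{d}{dt}F^{1/R}\ge(c/R)\|\dot z\|$. A trajectory starting in the bounded set with small $F$ therefore has length at most $(R/c)F^{1/R}<1$, and converges to a zero. Thus
$$\operatorname{dist}(z,F^{-1}(0))\le CF(z)^{1/R}. \tag{8}$$

Let $W$ range over a bounded subset of $S$.

*The case $K\le n/2$.* Put $F(U,V)=\operatorname{dist}(UV^\top,S)^2$, a polynomial of degree at most $4$ in $\nu=2Kn$ variables. A balanced factorization $W_K=UV^\top$ is bounded and has $F\le T_K(W)^2$. By (8), $R/2$ is admissible.

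*The case $K>n/2$.* Put $d=n-K$. Parametrize $S$ affinely and injectively by $W(x)$. For $Z\in\mathbb R^{n\times d}$, let
$$F(x,Z)=\|W(x)Z\|^2+\|Z^\top Z-I\|^2 .$$
Although $x$ may have $n^2$ coordinates, we claim that (7) holds with $\nu=3dn$ on each set $\{\|x\|_\infty\le\beta,\ \|Z\|\le\beta\}$.

Fix $(x,Z)$ in this set and put $E=W(x)Z$. The value and the full gradient of $F$ depend only on $Z$, $E$ and $W(x)^\top E$. Choose a vertex $x'$ of the nonempty polytope
$$\{x':\ \|x'\|_\infty\le\beta,\ \ W(x')Z=E,\ \ W(x')^\top E=W(x)^\top E\}.$$
Then $F$ and $\nabla F$ agree at $(x,Z)$ and $(x',Z)$. There are only $2dn$ equations, so all but at most $2dn$ coordinates of $x'$ equal $\pm\beta$.

Fixing the coordinates that equal $\pm\beta$ gives one of finitely many restrictions of $F$, each in at most $3dn$ variables. Inequality (7) holds for all of them with common constants. The gradient of a restriction is no longer than the full gradient, so the claim follows.

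Now let the columns of $Z$ be right singular vectors for the $d$ smallest singular values of $W(x)$. Then $F(x,Z)\le T_K(W(x))^2$. Every zero of $F$ gives a point of $\Gamma$, so $R/2$ is again admissible by (8).

In both cases $R/2\le9^\nu$ and $\nu\le6K(n-K)$. □

### A.5 Proof of Statement 2 of Theorem 4

Statement 3 covers $2\le K\le n/2$.

For $K=1$, number rows and columns from $0$ and impose
$$W_{00}=1,\quad W_{0k}=W_{k0}\ \ (1\le k\le n-1),\quad W_{kk}=W_{0,k+1}\ \ (1\le k\le n-2),\quad W_{n-1,n-1}=0.$$
A rank-one solution is $yy^\top$ with $y=(1,t,t^2,t^4,\dots,t^{2^{n-2}})^\top$, and the last constraint forces $t=0$. Letting $t$ vary gives a witness of order $2^{n-1}$.

For $K>n/2$, put
$$w=\min\{n-K,\lfloor K/5\rfloor\},\qquad L=\lfloor K/(5w)\rfloor,\qquad s=\lceil w/3\rceil .$$
For large $n$, we have $N=Ls^2\ge K(n-K)/900$. Take $A_p$ and $B_p$ from Section 4.1. Let $C_p$ have $x_{k+1}$ in position $(i,i+2b)$, and new free variables elsewhere. Let $G$ be block diagonal with blocks $(A_p\ \ C_p)$, and let $H$ be the vertical stack of the blocks $\binom{B_p}{-I}$. Then $GH$ is the stack of the matrices $A_pB_p-C_p$.

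As the variables vary, the square matrices
$$W=\begin{pmatrix}H&-I&O&O\\ O&G&-I&O\\ O&O&G^\top&-I\\ O&O&O&H^\top\end{pmatrix}$$
of size $(5L+1)w$ form an affine set. With $F=(GH)^\top GH$, elimination gives
$$\operatorname{rank}(W)=5Lw+\operatorname{rank}(F).$$
Thus $\operatorname{rank}(W)\le5Lw$ if and only if $C_p=A_pB_p$ for all $p$. By Lemma 3, this forces every variable to vanish.

Along the curve of Lemma 3, choose the free entries of $C_p$ to agree with $A_pB_p$. Then $F=O(|t|^{2^{N+1}})$. Subtracting $F$ from the lower left block of $W$ gives a matrix of rank $5Lw$, one of whose entries is $t$. This is a witness of order $2^{N+1}$. Finally, pad with an identity of size $K-5Lw$ and a zero matrix of size $n-K-w$. □
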